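# Optimal Positioning of Mobile Service Units with Overlapping Patrolling Areas

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the location of $p$ mobile units, each uniformly distributed over its own patrolling area, independently of the others. The areas may overlap, every call is answered by the closest unit, and the expected response distance is minimized.

For finitely many demand points, with $p$ part of the input, the problem is shown to be strongly NP-hard already on a line with intervals of equal length. Unless P = NP, it has no fully polynomial approximation scheme. On the other hand, a polynomial-time approximation scheme is given in every fixed dimension. The scheme can also choose the shapes of the areas, provided that each must fill at least a fixed fraction of a cube of given size.

When the demand lies on a line and spans at most half the common patrol length, the problem is solved explicitly.

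**Keywords:** location, stochastic location, patrolling, computational complexity, approximation schemes

## 1. Introduction

The $p$-median problem asks for $p$ static servers minimizing the average distance from the demand to the closest one. It is solvable in polynomial time on a line, see [11], and has polynomial-time approximation schemes in fixed dimension, see [2,6,10].

If the servers are mobile and may patrol as they wish, it is optimal to park them, see [1,4]. A new problem appears only when each unit is obliged to cover an area of some size. A standard model then takes the units to be independent and uniform in their areas, see [13].

Carrizosa, Muñoz-Márquez and Puerto treated one such unit. In [3] they study the location and shape of a rectangle of given volume. In [5] they reduce the problem on a line to a convex program, solve it in expected linear time for discrete demand, and show that the optimal center tends to the mean of the demand as the patrol length grows.

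With several units the areas may overlap, and the unit answering a given point is random. A point may depend on all $p$ units, so the demand can no longer be divided among the servers. Choosing random variables to minimize their expected minimum is, for arbitrary distributions, NP-hard to approximate within any constant, see [7]. For the patrolling model we know of no earlier approximation guarantee, and of no hardness result on the line.

This paper gives both. Compulsory patrolling makes the problem on the line strongly NP-hard. Nevertheless, in any fixed dimension, locations and shapes within a factor $1+\varepsilon$ of the optimum can be found in polynomial time, however many areas overlap. The shapes may be arbitrary measurable sets, as long as each fills at least a fixed fraction of a cube of given size.

The scheme builds on the local search analysis of Friggstad, Rezapour and Salavatipour [10], see also [6], and on the shifting technique of [12]. Crowded zones are handled by optimizing a sampling distribution, as in random quantization, see [14]. What is new is the separation of crowded from sparse zones, and the exchange of units between them without exceeding $p$.

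Section 2 states the model on the line and solves it for long patrolling areas. Section 3 proves hardness, section 4 develops the approximation scheme, and section 5 concludes.

## 2. Finding optimal solutions: Long patrolling areas

Let $X_1,\dots,X_p$ be independent, with $X_i$ uniform on an interval $I_i$, and let $D(a)=\min_i|X_i-a|$. Then

$$
\mathrm E D(a)=\int_0^\infty\prod_{i=1}^p \Pr(|X_i-a|>r)\,dr. \tag{1}
$$

The *cost* of the intervals is $\mathrm ED(A)$, where the demand $A$ is independent of the units. For discrete demand we write it as $\sum_a w_a\,\mathrm ED(a)$, with positive weights that need not add up to one.

Problem $(\mathrm P_=)$ minimizes the cost over intervals of length $2l$, and $(\mathrm P_\geqslant)$ over intervals of length at least $2l$. In statements on complexity the data are rational and $p$ is written in unary, since a solution lists $p$ areas.

The first result identifies what replaces the mean when there are $p$ units.

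**Theorem 1.** If $A$ is supported in an interval of length $l$, then $(\mathrm P_=)$ is solved by giving all units the same interval, centered at the minimizer $c$ of $\mathrm E|A-c|^{p+1}$.

*Proof.* Let $c_i$ be the centers and $s_i=|c_i-a|$. The $i$th factor in (1) is nondecreasing in $s_i$. Hence the centers may be taken in the interval supporting $A$, so that $s_i\le l$. With $g(u,s)=(u+s)_++(u-s)_+$, formula (1) becomes $(2l)^{-p}H(s)$, where

$$
H(s)=\int_{-\infty}^l\prod_i g(u,s_i)\,du.
$$

Suppose $s_1\ge s_2$. The function $G(u)=\prod_{i\ge3}g(u,s_i)$ is nonnegative and nondecreasing, so

$$
\partial_1H-\partial_2H=\int_{s_2}^{s_1}2u\,G(u)\,du-(s_1-s_2)\int_{-s_2}^{s_2}G(u)\,du\ge0 .
$$

By symmetry, $H$ does not increase when all $s_i$ are replaced by their average. That average is at least $|\bar c-a|$, where $\bar c$ is the average center. Thus moving all centers to $\bar c$ harms no demand point. For a common center $c$, integration gives

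$$
\mathrm ED(a)=\frac{l}{p+1}+\frac{|a-c|^{p+1}}{(p+1)\,l^p}. \qquad\square
$$

## 3. Finding optimal solutions: Hardness on the line

We now show that a slightly wider demand makes the problem hard. Take $2l=1$ and $I_i=[x_i,x_i+1]$. Let $h(s)$ be $\mathrm ED(0)$ for the intervals $[s_i,s_i+1]$. A demand point at $a$ then costs $h(x-a)$, and one at $1+a$ costs $h(a-x)$, where scalars act coordinatewise.

Put $\chi_r(s)=\max\{-r,\min\{s,r\}\}$. A unit on $[s,s+1]$ misses $[-r,r]$ with probability at least

$$
(1-r+\chi_r(s))_+, \tag{2}
$$

with equality if $s\ge-1/2$. Below, $e_k$ is the $k$th elementary symmetric polynomial.

**Lemma 1.** If $p\ge4$ and $\delta=\max_i|s_i|\le1/p$, then

$$
\begin{aligned}
h(s)={}&\frac1{p+1}+\frac{e_1(s)}p+\frac{e_2(s)}{p-1}-\frac12\sum_i s_i|s_i|+\frac{e_3(s)}{p-2}+\frac{p-1}6\sum_i s_i^3\\
&+\frac1{12}\sum_{i<j}\big(|s_i-s_j|^3-|s_i+s_j|^3\big)+O(p^4\delta^4).
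\end{aligned}
$$

*Proof.* By (1) and (2), up to an error $O(\delta(2\delta)^p)$ arising near $r=1$, $h(s)$ equals

$$
\int_0^1\prod_i(1-r+s_i)\,dr+\int_0^\delta\Big[\prod_i(1-r+\chi_r(s_i))-\prod_i(1-r+s_i)\Big]dr .
$$

The first integral is $\sum_k e_k(s)/(p+1-k)$. The second integrand is

$$
(1-(p-1)r)\sum_i(\chi_r(s_i)-s_i)+\sum_{i<j}\big(\chi_r(s_i)\chi_r(s_j)-s_is_j\big)+O(p^3\delta^3).
$$

Over $[0,\delta]$, the functions $\chi_r(s)-s$, $\;r(\chi_r(s)-s)$ and $\chi_r(s)\chi_r(t)-st$ have integrals $-s|s|/2$, $\;-s^3/6$ and $(|s-t|^3-|s+t|^3)/12$, respectively. $\square$

The term $|s_i+s_j|^3$ is the source of hardness. Through it, a demand point couples two units whose endpoints are mirror images about that point. The next lemma will keep the units where the expansion applies.

**Lemma 2.** For $0\le\alpha<1/2$ and $p\ge2$, let $E_\alpha(x)=\mathrm ED(\alpha)+\mathrm ED(1-\alpha)$. For every $x\in\mathbb R^p$,

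$$
E_\alpha(x)-E_\alpha(0)\ge(1-2\alpha)^{p-1}\sum_i\Big[\frac12\min\{|x_i|,\alpha\}^2-\frac4{p-1}\min\{|x_i|,1/p\}^2\Big].
$$

*Proof.* Apply (2) with $s=\pm x_i-\alpha$, one sign for each demand point. Equality holds at $x=0$.

For $r\le\alpha$ all factors are at least $1-2r$. For each $i$, one of its two factors exceeds $1-2r$ by at least $(\min\{|x_i|,\alpha\}-\alpha+r)_+$. Expanding the products and integrating gives the first term.

For $r=\alpha+u$ with $0\le u<1-2\alpha$, put $b=1-2\alpha-u$. The factors are at least $(b\pm\chi_u(x_i))_+$. By the arithmetic-geometric mean inequality, the two products add up to at least

$$
2b^p\prod_i\big(1-\chi_u(x_i)^2/b^2\big)_+^{1/2}\ge2b^p-2b^{p-2}\sum_i\min\{x_i^2,u^2\}.
$$

Finally, $\int b^{p-2}du=(1-2\alpha)^{p-1}/(p-1)$ and $\int b^{p-2}u^2du\le2(1-2\alpha)^{p-1}/((p-1)p^2)$, which gives the second term. For $r\ge1-\alpha$ the integrands at $x=0$ vanish. $\square$

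We reduce from the maximum cut problem in cubic graphs, which is NP-hard [15]. Let the graph have vertices $1,\dots,n$, with $n\ge22$. Let $m$ be its number of edges and $\mathrm{mc}$ the size of its maximum cut. Put

$$
p=3n,\qquad \kappa=\frac1{m(4n+1)},\qquad b_v=8n(v+2nv^2)-8\sum_{u=1}^n(u+2nu^2).
$$

The $b_v$ are multiples of 8 with sum zero. The number $b_u+b_v$ determines $u+v$ and $u^2+v^2$, hence $\{u,v\}$, as in the Sidon sets of [8].

Attach to $v$ the triples $(b_v-2,b_v+1,b_v+1)$ and $(b_v-1,b_v-1,b_v+2)$, which have the same sum. Let $Z$ be the set of all their entries, and let $\nu_0$ be half the sum of the counting measures of the $2n$ triples. Call $y\in Z^p$ *admissible* if $\sum_i y_i=0$. Each $\sigma\in\{\pm1\}^n$ gives an admissible $y^\sigma$, which uses the first triple of $v$ if $\sigma_v=1$ and the second otherwise. We write $y^+$ when all signs are positive.

For admissible $y$, the function

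$$
\Phi(t)=\sum_i(t-y_i)_+-\int(t-z)_+\,d\nu_0(z)
$$

has compact support. For a constant $\Lambda\ge1$, define

$$
J(y)=\Lambda\int\Phi(t)^2dt-\kappa\sum_{\text{edges }uv}\int\Phi(t)\,\Phi(b_u+b_v-t)\,dt .
$$

**Lemma 3.** The minimum of $J$ over admissible vectors is $J(y^+)-\frac43\kappa\,\mathrm{mc}$.

*Proof.* The function $\Phi$ is linear between consecutive integers. Its values lie in $\mathbb Z+\frac12$ at the points $b_v\pm1$, and in $\mathbb Z$ at all other integers.

A unit segment with end values $s,t$ contributes $(s^2+st+t^2)/3$ to $\int\Phi^2$. Each of the $4n$ segments ending at some $b_v\pm1$ thus contributes at least $1/12$, with equality only for the end values $\pm\frac12$ and $0$. So $\int\Phi^2$ is a multiple of $1/12$ and is at least $n/3$.

Suppose it equals $n/3$. Since $b_v\notin Z$, $\Phi$ has no kink at $b_v$, and therefore $\Phi(b_v-1)=-\Phi(b_v+1)$. Hence $\Phi=\sum_v\sigma_v\varphi(\cdot-b_v)$, where $\varphi$ is odd, $\varphi(-1)=\frac12$, and $\varphi$ vanishes at the integers other than $\pm1$. These are exactly the functions given by the vectors $y^\sigma$. The integral of the edge $uv$ involves only the terms of $u$ and $v$, and equals $-\frac23\sigma_u\sigma_v$. Thus

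$$
J(y^\sigma)=\frac{\Lambda n}3+\frac{2\kappa}3\big(m-2\,\mathrm{cut}(\sigma)\big),
$$

which is at most $\Lambda n/3$ for a maximum cut. In all other cases the Cauchy–Schwarz inequality gives $J\ge(\Lambda-m\kappa)(4n+1)/12\ge\Lambda n/3$. $\square$

It remains to build a demand whose cost reproduces $J$. Let $N=3+\max_v|b_v|$, $N_1=100pN$ and $\beta=1-2/p$. Let $\zeta=n^{-k}$ for a sufficiently large constant $k$, and $\xi=\zeta^3$. The symbol $O^*$ hides a factor polynomial in $n$ that does not depend on $k$.

Let $B(t)$ equal $1-8t^2$ for $|t|\le\frac14$, $\;8(\frac12-|t|)^2$ for $\frac14\le|t|\le\frac12$, and $0$ elsewhere. Put

$$
f(t)=-\sum_{z\in Z}\big(\zeta^2+\xi g(z)\big)B(t-z),
$$

where the rational numbers $g(z)=O^*(1)$ will be fixed in (5). This is a compactly supported $C^1$ quadratic spline. If $-2\tau_t$ is the jump of $f''$ at the knot $t$, then

$$
f(y)=-\frac12\sum_t\tau_t\,(y-t)|y-t|,\qquad\sum_t\tau_t=0,\qquad\sum_t|\tau_t|=O^*(\zeta^2). \tag{3}
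$$

The demand consists of four families.

1. The points $-\xi N$ and $1+\xi N$, each of weight 1.
2. For each edge $uv$, the points $\xi t$ and $1+\xi t$ with $t=(b_u+b_v)/2$, each of weight $\kappa$.
3. For each knot $t$, a point of weight $|\tau_t|$, placed at $\xi t$ if $\tau_t>0$ and at $1+\xi t$ if $\tau_t<0$.
4. The points $\alpha=1/p+\xi N_1$ and $1-\alpha$, each of weight $\lambda\beta^{1-p}$.

Here $\lambda=(p-1+W/2)/(p-2)$, and $W\le3$ is the total weight of families 1–3. Half of $W$ lies near 0 and half near 1. If $\lambda_0$ is the value of $\lambda$ without family 3, then $\lambda=\lambda_0+O^*(\zeta^2)$. We take $\Lambda=1+m\kappa+\lambda_0/\beta$.

**Lemma 4.** If $\operatorname{cost}(x)\le\operatorname{cost}(0)$, then $\max_i|x_i|\le\xi N_1$.

*Proof.* Let $\delta=\min\{\max_i|x_i|,1/p\}$. First move families 1–3 to the points 0 and 1. Since $(1-2\alpha)^{p-1}\beta^{1-p}\ge\frac12$, lemma 2 shows that the cost of $x$ then exceeds that of $0$ by at least

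$$
\Big(\frac14-\frac8{p-1}\Big)\delta^2\ge\frac{\delta^2}8 .
$$

Now $D(a)=D(0)-a$ unless some unit lies to the left of $|a|$, an event of probability at most $p(\delta+|a|)$. Hence $|h(x-a)-h(x)+a|\le2p|a|(\delta+|a|)$, and symmetrically near 1. For the true demand, therefore,

$$
\operatorname{cost}(x)-\operatorname{cost}(0)\ge\delta^2/8-6p\xi N(\delta+2\xi N).
$$

This is positive if $\delta\ge\xi N_1$. $\square$

**Lemma 5.** There is a number $c_0$ such that $\operatorname{cost}(\xi y)=c_0+\xi^3(J(y)+O^*(\zeta^2))$ for every admissible $y$, and the optimal value of $(\mathrm P_=)$ is $c_0+\xi^3(\min J+O^*(\sqrt\zeta))$.

*Proof.* By lemma 4 it suffices to consider $x=\xi y$ with all $|y_i|\le N_1$.

The interval $[\alpha-1/p,\alpha+1/p]$ then lies in every $I_i$. Conditioning on its being empty and contracting it to a point gives

$$
\mathrm ED(\alpha)=\int_0^{1/p}(1-2r)^p\,dr+\beta^{p+1}h\big(\xi(y-N_1)/\beta\big).
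$$

The same holds for $1-\alpha$ with $-y$ in place of $y$. So lemma 1 applies to all four families.

The terms of order $\xi$ are constant, because the two sides carry equal weights. At order $\xi^2$, the terms $-\frac12s_i|s_i|$ contribute, up to constants,

$$
(|y_i|-N)_+^2-y_i^2,\qquad 0,\qquad f(y_i),\qquad\lambda y_i^2
$$

for families 1, 2, 3, 4, respectively. With $S=\sum_i y_i$, the terms in $e_2$ contribute

$$
\frac{W+2\lambda}{p-1}\,e_2(y)+\ell S=2(\lambda-1)e_2(y)+\ell S .
$$

Here $\ell=O^*(\zeta^2)$ comes from family 3 alone, since the graph is regular and $\sum_v b_v=0$. Altogether,

$$
\operatorname{cost}(\xi y)=\text{const}+\xi^2\Big[(\lambda-1)S^2+\ell S+\sum_i(|y_i|-N)_+^2+\sum_i f(y_i)\Big]+\xi^3T(y)+O^*(\zeta^2\xi^3). \tag{4}
$$

The function $T$ collects the third-order terms of families 1, 2 and 4, with $\lambda_0$ in place of $\lambda$. It depends on neither $\zeta$ nor $g$, and its size and Lipschitz constant are $O^*(1)$.

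Let $y$ be admissible. In family 2 the polynomial terms of order three cancel. In families 1 and 4, the terms other than $|y_i-y_j|^3$ add up to an even symmetric polynomial of degree at most two. As $S=0$, there is a $\kappa'=O^*(1)$ such that

$$
T(y)=\frac\Lambda6\sum_{i<j}|y_i-y_j|^3-\frac\kappa6\sum_{uv}\sum_{i<j}|y_i+y_j-b_u-b_v|^3+\kappa'\sum_i y_i^2+\text{const}.
$$

The counting measure of $y$ is $\nu_0+\mu$, where $\mu=\Phi''$. The fourth derivative of $|t|^3$ is 12 times the Dirac mass, so

$$
\iint|s-t|^3d\mu\,d\mu=12\int\Phi^2,\qquad\iint|s+t-b|^3d\mu\,d\mu=12\int\Phi(t)\Phi(b-t)\,dt .
$$

The terms involving $\nu_0$, and the diagonal terms $i=j$, are constants or sums over single units. Consequently

$$
T(y)=J(y)+\sum_i g(y_i)+\text{const} \tag{5}
$$

for numbers $g(z)=O^*(1)$ computable in polynomial time. These are the numbers used in $f$. Since $f(z)=-\zeta^2-\xi g(z)$ on $Z$, (4) and (5) prove the first assertion.

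For the second, let $V(t)=1-\sum_zB(t-z)$, so that $V(t)\ge\min\{\operatorname{dist}(t,Z),1\}^2$. Let $\tilde T(y)=T(y)-\sum_{i,z}g(z)B(y_i-z)$, shifted by a constant so as to equal $J$ on admissible vectors. As $\lambda-1\ge1/p$, we have $(\lambda-1)S^2+\ell S\ge S^2/(2p)-O^*(\zeta^4)$. Thus (4) gives

$$
\frac{\operatorname{cost}(\xi y)-c_0}{\xi^3}\ge\frac{S^2}{2p\zeta^3}+\frac1\zeta\sum_iV(y_i)+\tilde T(y)-O^*(\zeta).
$$

At an optimum the left side is at most $O^*(1)$. Hence $|S|$ and all the distances $\operatorname{dist}(y_i,Z)$ are $O^*(\sqrt\zeta)$. Rounding $y$ to $Z^p$ gives a vector whose sum is an integer close to zero, so it is admissible. The rounding changes $\tilde T$ by $O^*(\sqrt\zeta)$, which proves the lower bound. The upper bound follows from the first assertion. $\square$

**Theorem 2.** For discrete demand, $(\mathrm P_=)$ and $(\mathrm P_\geqslant)$ are strongly NP-hard, even if the demand lies in an interval of length $3l$. Neither has a fully polynomial approximation scheme unless P = NP.

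*Proof.* Round the weights up to multiples of $\xi^4$. No cost decreases, and the costs of admissible vectors grow by $O^*(\xi^4)$. After scaling, all the data are polynomially bounded integers. By lemmas 3 and 5, the optimal value of $(\mathrm P_=)$ is

$$
\mathrm{OPT}=\operatorname{cost}(\xi y^+)-\xi^3\Big(\frac43\kappa\,\mathrm{mc}+O^*(\sqrt\zeta)\Big).
$$

The first term is computable from (1). For large $k$, knowing OPT within $\kappa\xi^3/2$ therefore determines $\mathrm{mc}$. This precision is inverse polynomial and OPT is polynomially bounded, which proves both claims for $(\mathrm P_=)$.

For $(\mathrm P_\geqslant)$, let $W'$ be the total weight, so that $\mathrm{OPT}\le W'$. Add a point at $1/2$ of weight $4p(p+1)W'$. Suppose the longest interval has length $1+t$. By (1),

$$
\mathrm ED(\tfrac12)\ge\int_0^{1/2}(1-2r)^{p-1}\Big(1-\frac{2r}{1+t}\Big)dr\ge\frac1{2(p+1)}+\frac{\min\{t,1\}}{4p(p+1)} .
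$$

Shrinking all intervals to length 1 moves each unit by at most $t$, so the old points cost at least $\mathrm{OPT}-W'\min\{t,1\}$. The total is at least $\mathrm{OPT}+2pW'$. Conversely, admissible vectors have $\mathrm ED(\frac12)\le\frac1{2(p+1)}+(2\xi N)^{p+1}$. So the new optimum is $\mathrm{OPT}+2pW'+O^*(\xi^3\sqrt\zeta)$, and it again determines $\mathrm{mc}$. $\square$

## 4. Finding near-optimal solutions: The general case

The notation of section 3 is no longer in force. Fix a dimension $d$, one of the norms $\ell_1,\ell_2,\ell_\infty$, and one of the following families $\mathcal K$ of shapes, where $0<v\le2^d$ is a fixed rational:

- (a) a single full-dimensional rational polytope;
- (b) all axis-parallel boxes in $[-1,1]^d$ of volume at least $v$;
- (c) all measurable subsets of $[-1,1]^d$ of volume at least $v$.

The input is a discrete demand in $\mathbb R^d$, the number $p$ and a scale $l>0$. Problem $(\mathrm P_{\mathcal K})$ asks for $p$ areas $c_i+lK_i$, with *centers* $c_i\in\mathbb R^d$ and $K_i\in\mathcal K$, minimizing $\sum_aw_a\mathrm ED(a)$. Its infimum is denoted by OPT.

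After translating the shapes and rescaling, we may drop $l$. Only three properties will be used.

- **(K1)** All shapes lie in the unit ball and have volume bounded below by a positive constant. Some shape $K_0$ contains a ball $B(0,2r_0)$ with $r_0>0$.
- **(K2)** For each $\theta>0$ one can compute finitely many shapes such that a uniform point of any shape can be coupled, at expected distance at most $\theta$, with a uniform point of one of them.
- **(K3)** The average of a 1-Lipschitz function can be maximized over the shapes, up to $\theta$, in time polynomial in $1/\theta$.

For (a) these are clear. For (b), use boxes with corners on a fine grid. For (c), obtain (K2) by rounding up the volume taken in each box of a fine grid, and (K3) by filling the best boxes first.

The shapes so computed are finite unions of rational polytopes. By discretizing their laws, all expectations below can be evaluated in polynomial time with any inverse polynomial error per unit of weight.

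From now on $\varepsilon$ is small and fixed. The letters $c,C$ denote positive constants depending only on $d$, the norm and $\mathcal K$. Subscripts indicate further dependence.

A unit lies within distance $r$ of a given point with probability at most $Cr^d$. By the union bound, if at most $m$ units ($m\ge1$) are centered within distance 2 of $a$, then

$$
\mathrm E\min\{D(a),1\}\ge c\,m^{-1/d}. \tag{6}
$$

Divide space into congruent cubes of constant side and diameter at most $r_0$, called *pixels*. The *guard* of a pixel is the area $K_0$ placed at its center. It lies within distance $r$ of any given point of the pixel with probability at least $c\min\{r,1\}^d$.

Group the pixels into cubical *cells* of $R^d$ pixels, using one of the $R^d$ possible shifts. The integer $R$ will depend only on $\varepsilon$. We identify a cell with its center $z$, let $W_z$ be the weight of its demand, and put $\Delta=R+2$. The point $z$, the demand in the cell and the units centered in it are all within distance $\Delta$ of one another. The centers of distinct cells are at distance at least $c\Delta$.

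We first show that a cell holding many units is described by one convex function. Define

$$
\psi_z(q)=\inf_\nu\ \sum_{a\in z}w_a\int_0^\Delta e^{-q\,\nu(B(a,r))}\,dr, \tag{7}
$$

where $\nu$ ranges over finite mixtures of uniform laws on areas centered in the cell.

**Lemma 6.**

1. The function $\psi_z$ is convex and nonincreasing, and $cW_zq^{-1/d}\le\psi_z(q)\le C_RW_zq^{-1/d}$ for $q\ge1$.
2. For an integer $1\le q\le p$, one can compute $\psi_z(q)$, and $q$ areas serving the demand of $z$ at cost at most $\psi_z(q)$, in polynomial time and up to any inverse polynomial relative error.
3. There is $M=M(\varepsilon,R)\ge R^d$ with the following property. If $m>M$ units are centered in the cell and $D^z(a)$ is the distance from $a$ to the closest of them, then
$$\psi_z(m-R^d)\le(1+\varepsilon)\sum_{a\in z}w_a\,\mathrm E\min\{D^z(a),1\}.$$

*Proof.* (1) The measure $q\nu$ ranges over a convex cone, and the integrand is convex and nonincreasing in it. The lower bound follows from $\nu(B(a,r))\le Cr^d$. For the upper bound use the uniform mixture $\nu_*$ of the guards of the cell, for which $\nu_*(B(a,r))\ge c_Rr^d$ when $r\le\Delta$.

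(2) We use the Frank–Wolfe method [9]. The derivative of the sum in (7), from $\nu$ towards $\mu$, is $-q\int f\,d(\mu-\nu)$, where

$$
f(x)=\sum_{a\in z}w_a\int_0^\Delta\mathbf 1\{\|x-a\|\le r\}\,e^{-q\nu(B(a,r))}dr
$$

is $W_z$-Lipschitz. The second derivative is at most $q^2\Delta W_z$. Applying (K3) on a fine grid of centers, we find an area whose law $\mu$ maximizes $\int f\,d\mu$ up to $\theta W_z$.

By convexity, replacing $\nu$ with $(1-\theta)\nu+\theta\mu$ turns an optimality gap $g$ into at most $(1-\theta)g+2\theta^2q^2\Delta W_z$. After $\lceil\theta^{-1}\ln\theta^{-1}\rceil$ steps the gap is at most $3\theta q^2\Delta W_z$.

Now draw $q$ areas independently from the mixture. Since $(1-t)^q\le e^{-qt}$, their expected cost is at most the sum in (7). The method of conditional expectations fixes them one at a time.

(3) Let $\delta>0$ be small, and take $M$ so large that $q=m-R^d\ge(1-\delta)m$. Let $\bar\nu$ be the average law of the $m$ units, and $\nu=(1-\delta)\bar\nu+\delta\nu_*$. Let $u_i$ be the probability that unit $i$ lies in $B(a,r)$, and $S(r)=\prod_i(1-u_i)$.

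For $r$ below some $r_1(\delta)\le1$ we have $u_i\le\delta$, so $e^{-u_i}\le(1-u_i)^{1-\delta}$. The weighted arithmetic-geometric mean inequality gives

$$
e^{-q\nu(B(a,r))}\le S(r)^{1-3\delta}e^{-\delta c_Rqr^d}\le S(r)+3\delta e^{-c_Rqr^d/3}.
$$

The integral in (7) is therefore at most

$$
\mathrm E\min\{D^z(a),1\}+C_R\,\delta\,m^{-1/d}+\Delta e^{-\delta c_Rqr_1^d}.
$$

By (6), it suffices to choose $\delta$ small and then $M$ large. $\square$

Next we restrict the search to polynomially many cells. Let $L$ be the diameter of the demand. A center farther than $L+2$ from the demand can be moved to a demand point without loss.

For each demand point $a$ and each $j\ge1$ with $2^{j-1}\le L+2$, take an $\varepsilon2^{j-1}$-net of $B(a,2^j)$. A center at distance $t>2$ from the demand can be moved by at most $\varepsilon t$ to a net point. This multiplies its distances to the demand by at most $1+2\varepsilon$. Call a cell *active* if it comes within distance 5 of a demand point or a net point.

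A *plan* $\pi$ assigns two things to every active cell:

- a list of at most $M$ units centered in the cell, taken from a finite catalogue given by (K2) and a fine grid of centers;
- an integer *reserve* $q_z\ge0$, which may be positive only if the list is nonempty.

Some list must be nonempty, and the total number $|\pi|$ of listed and reserve units must be at most $p$.

Let $H_z$ be the cost of serving the demand of $z$ with the listed units of all cells. By (6), $H_z\ge\eta W_z$ in every plan, where $\eta=cM^{-1/d}$. The *value* of the plan is

$$
\Psi(\pi)=\sum_z\Psi_z,\qquad\Psi_z=\begin{cases}\psi_z(q_z)&\text{if }q_z>0,\\H_z&\text{if }q_z=0.\end{cases}
$$

By lemma 6, a plan yields in polynomial time a solution of cost at most $(1+\varepsilon)\Psi(\pi)$.

**Lemma 7.** One can choose $R$ and the catalogue, depending only on $\varepsilon$, so that for some shift there is a plan of value at most $(1+C\varepsilon)\mathrm{OPT}$.

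*Proof.* Start from a solution of cost at most $(1+C\varepsilon)\mathrm{OPT}$ whose centers have been moved as above. Call two pixels *neighbors* if their distance is at most 2, so that a pixel is its own neighbor. Call a pixel *busy* if it contains at least $m_0$ centers.

Independently with probability $\varepsilon$, replace each unit of a busy pixel by the guard of a uniformly chosen neighbor. Let $D'(a)$ be the new response distance. We claim that, for large $m_0(\varepsilon)$,

$$
\mathrm ED'(a)\le(1+C\varepsilon)\,\mathrm ED(a), \tag{8}
$$

where the expectation includes the replacements.

*Case A: no neighbor of the pixel of $a$ is busy.* The closest unit is replaced with probability at most $\varepsilon$, and only if $D(a)\ge1$. It then moves by at most $C$. This gives (8). Moreover, $\mathrm ED(a)\ge c\,m_0^{-1/d}$ by (6).

*Case B: the fullest neighbor contains $m\ge m_0$ centers.* Then $\mathrm ED(a)\ge cm^{-1/d}$ and $D'(a)\le C$. Also,

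$$
\Pr\big(\text{no guard of the pixel of $a$ lies in }B(a,r)\big)\le e^{-c\varepsilon m\min\{r,1\}^d}. \tag{9}
$$

Let $u_i$ and $v_i$ be the probabilities that unit $i$ and its replacement lie in $B(a,r)$, with $v_i=0$ if the pixel of unit $i$ is not busy. For $r$ below a constant we have $u_i\le\frac12$ and $\sum_i v_i\ge cmr^d$. Then

$$
1-(1-\varepsilon)u_i-\varepsilon v_i\le(1-u_i+\varepsilon u_i)(1-\varepsilon v_i)\le(1-u_i)^{1-2\varepsilon}e^{-\varepsilon v_i}.
$$

As in lemma 6, this yields $\Pr(D'(a)>r)\le\Pr(D(a)>r)+2\varepsilon e^{-cmr^d/2}$. Using (9) for larger $r$, we get

$$
\mathrm ED'(a)\le\mathrm ED(a)+C\varepsilon m^{-1/d}+Ce^{-c\varepsilon m},
$$

and (8) follows.

Now choose the shift at random. For $a$ in the cell $z$, put $\hat D(a)=\min\{D^z(a),D'(a)+3\}$, where $D^z$ refers to the new units centered in that cell. If $a$ is farther than $1+1/\varepsilon$ from the boundary of its cell, then $\hat D(a)\le(1+3\varepsilon)D'(a)$. The opposite event has probability at most $C/(\varepsilon R)$.

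For every shift, $\mathrm E\hat D(a)\le C_\varepsilon\mathrm ED(a)$, with $C_\varepsilon$ independent of $R$. In case A this follows from the lower bound on $\mathrm ED(a)$. In case B it follows by integrating (9), because those guards are centered in the cell of $a$. So, for large $R$, we can fix the replacements and the shift so that

$$
\sum_aw_a\mathrm E\hat D(a)\le(1+C\varepsilon)\mathrm{OPT}.
$$

In a cell with at most $M$ units, list them all. In any other cell, list one unit from each occupied pixel and put the rest in reserve. Every unit is within distance 3 of a listed one. With lemma 6(3), this gives $\Psi_z\le(1+\varepsilon)\sum_{a\in z}w_a\mathrm E\hat D(a)$ in both kinds of cell.

Finally, replace each listed unit by a catalogue unit of the same cell, coupled with it at expected distance at most $\theta$. No unit moves by more than $\Delta$. For units centered farther than $1+\Delta/\varepsilon$ from $a$, this is a relative change of at most $\varepsilon$. There are at most $C_\varepsilon M$ other listed units, and they add at most $C_\varepsilon M\theta$ to the expected distance. This is at most $\varepsilon\eta$ for small $\theta$. $\square$

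We will search over plans by changing boundedly many cells at a time. To analyze this, fix two plans $\pi,\pi'$, and mark with a prime the quantities of the second. Let $Y,Y'$ be their sets of cells with nonempty lists, and put

$$
\rho(x)=\Delta+\max\{\operatorname{dist}(x,Y),\operatorname{dist}(x,Y')\}.
$$

This function is 1-Lipschitz. For $G\subset Y\cup Y'$, let $H_z(G)$ be the cost of serving $z$ with the lists of $\pi'$ in $G$ and those of $\pi$ elsewhere. The occupied cells are then $Y_G=(Y\setminus G)\cup(Y'\cap G)$.

The next lemma adapts the random partition of [10] to cells.

**Lemma 8.** For $0<\gamma\le1/6$ there is a random partition of $Y\cup Y'$ into parts of at most $s=s(\gamma)$ cells, and there are random numbers $X_z$ with $\mathrm EX_z\le C\gamma\rho(z)W_z$, with the following property. However the parts are collected into disjoint groups $G$, every $Y_G$ is nonempty, and each cell $z$ has a group $G^*$ such that

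$$
\big(H_z(G^*)-H'_z\big)_++\sum_{G\ne G^*}\big(H_z(G)-H_z\big)_+\le X_z. \tag{10}
$$

Moreover, if $z\in Y\cup Y'$, then $z\in G^*$ or $\Delta W_z\le X_z$.

*Proof.* *Pairs.* For $y\in Y$ let $\bar y$ be a closest point of $Y'$, and symmetrically for $y\in Y'$. Then $\|y-\bar y\|<\rho(y)$ and $\rho(\bar y)\le\rho(y)$. Scan $Y\cup Y'$ by nondecreasing $\rho$, and select $y$ unless an already selected point lies within $2\rho(y)$ of it.

The pairs $\{y,\bar y\}$ of the selected points are disjoint. For selected $y$ we have $\rho(\bar y)\ge\rho(y)/2$, since otherwise a point selected earlier would lie within $2\rho(\bar y)+\rho(y)\le2\rho(y)$ of $y$. Every $y\in Y\cup Y'$ has a whole pair within distance $3\rho(y)$. So, whenever $G$ splits no pair,

$$
\operatorname{dist}(y,Y_G)\le3\rho(y). \tag{11}
$$

*Parts.* Let $N$ be a maximal subset of $Y$ whose distinct points satisfy $\|y-y'\|\ge\gamma\min\{\rho(y),\rho(y')\}$, and define $N'\subset Y'$ likewise. Put $\Gamma=\gamma^{-1/\gamma}$ and let $\omega$ be uniform on $[0,1)$. For each integer $j$ take a randomly shifted cubical grid of side $\Gamma^{j+\omega+1}/\gamma$. The *label* of a point $x$ consists of the $j$ with $\Gamma^{j+\omega}\le\rho(x)<\Gamma^{j+\omega+1}$, together with the cube of the $j$th grid containing $x$.

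Start with the pairs and the unpaired points as parts. Give each part that meets $N\cup N'$ the label of one of its points in $N\cup N'$, and merge parts with equal labels. By a volume bound, each part has at most $s=C(\Gamma/\gamma^2)^d$ cells.

Call $z$ *good* if all points $x$ with $\|x-z\|\le20\rho(z)$ and $\rho(x)\ge\gamma\rho(z)/2$ have the label of $z$. This fails with probability at most $\log(42/\gamma)/\log\Gamma+C\gamma\le C\gamma$.

*Costs.* Fix the positions of the listed units of both plans, and a demand point $a$ of $z$. Let $y\in Y$ be the cell of its closest unit in $\pi$. Then $\|y-z\|\le5\rho(z)$. Only the group containing $y$ can increase the distance of $a$, and by (11) no group makes it larger than $C\rho(z)$. So, if $z$ is not good, we may take any $G^*$ and $X_z=C\rho(z)W_z$.

Suppose $z$ is good. Let $G^*$ contain the part with the label of $z$, or be arbitrary if there is no such part. By maximality, some $y_1\in N$ satisfies $\|y_1-y\|\le6\gamma\rho(z)$. There are two possibilities.

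- If $\rho(y_1)\ge\gamma\rho(z)$, then $y_1$ and its partner, if any, lie within $20\rho(z)$ of $z$ and have $\rho\ge\gamma\rho(z)/2$. Hence $y_1\in G^*$, and $y_1\in Y_G$ for all $G\ne G^*$. Either $y=y_1$ or $c\Delta\le6\gamma\rho(z)$.
- If $\rho(y_1)<\gamma\rho(z)$, then $\Delta<\gamma\rho(z)$, and (11) gives $\operatorname{dist}(y,Y_G)\le9\gamma\rho(z)$ for all $G$.

Thus either $y\in G^*$, or $\Delta\le C\gamma\rho(z)$ and the group containing $y$ increases the distance of $a$ by at most $C\gamma\rho(z)$. The same argument with $Y'$ and $N'$ shows that the distance under $G^*$ exceeds the distance in $\pi'$ by at most $C\gamma\rho(z)$. This gives (10) with $X_z=C\gamma\rho(z)W_z$. The argument applied to $y=z$ gives the last assertion. $\square$

The reserves of $\pi$ and $\pi'$ in a single cell may differ by as much as $p$. Convexity allows us to transfer them in small blocks.

**Lemma 9.** There is $s^*=s^*(\varepsilon)$ with the following property. For any plans $\pi,\pi'$ there are at most $6p$ plans $\pi_G$, each differing from $\pi$ in at most $s^*$ cells, such that

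$$
\sum_G\big(\Psi(\pi_G)-\Psi(\pi)\big)\le(1+2\varepsilon)\Psi(\pi')-(1-\varepsilon)\Psi(\pi).
$$

*Proof.* By lemma 6(1), choose an integer $h\ge1$, depending only on $\varepsilon$, with $\psi_z(h)\le\eta W_z/2$ for all $z$. Let $k=\lceil2h/\varepsilon\rceil$, and take the partition of lemma 8.

For $z\in Y\cup Y'$, write $q'_z-q_z$ as a sum of integer *blocks* of equal sign. Use one block if $|q'_z-q_z|<2k$, and blocks of absolute value in $[k,2k)$ otherwise. Attach one block to the part containing $z$.

The *items* are the parts, the unattached blocks and some dummies. The *balance* of a part or block is the change it causes in the number of units, and is at most $T=s(M+2k)$ in absolute value. There are $p-|\pi|$ dummies of balance $-1$ and $p-|\pi'|$ dummies of balance $+1$. In all there are at most $6p$ items, and their balances add up to zero.

The items can be split into groups of zero balance with at most $2T$ items each. Indeed, items of balance zero form groups by themselves. The others can be ordered so that the partial sums stay in $(-T,T]$. If there are more than $2T$ of them, two of the first $2T+1$ partial sums coincide. Remove the items in between and repeat.

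For a group $G$, obtain $\pi_G$ from $\pi$ by switching the lists in its parts and adding its blocks to the reserves. If a cell is left with a positive reserve and an empty list, turn one reserve unit into a listed unit. This can only lower the values $H_z$. Because of the dummies, $|\pi_G|\le p$, and at most $s^*=2Ts$ cells have changed.

Fix $z$ and drop its subscript. We show that its changes in value, summed over the groups, are at most

$$
(1+\varepsilon)\Psi'-\Psi+2X. \tag{12}
$$

If $z\in Y\cup Y'$, let $G^z$ be the group containing it.

*Case 1: $q=q'=0$.* The bound follows from (10).

*Case 2: $q,q'>0$.* By convexity, a group holding a fraction $t$ of $q'-q$ changes the value by at most $t(\psi(q')-\psi(q))$. Here (12) holds without the term $2X$.

*Case 3: $q>0=q'$.* We have $H(G^z)\le H'+2X$. This follows from (10) if $G^z=G^*$, and otherwise from $H(G^z)\le H+X\le\Delta W+X\le2X$. If there is a single block, only $G^z$ changes the value, and (12) follows.

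Otherwise $q\ge2k$ and $H'\ge\psi(h)\ge\psi(q)$. Every group other than $G^z$ leaves a reserve of at least $k$. If the blocks of $G^z$ leave at most $h$, we discard this reserve in $\pi_{G^z}$. By convexity, a group lowering the reserve by $j\le q-h$ changes the value by at most

$$
\frac j{q-h}\big(\psi(h)-\psi(q)\big)\le\frac j{q-h}\big(H'-\psi(q)\big).
$$

If the reserve is discarded, the blocks of $G^z$ amount to some $j\ge q-h$, and the last bound holds with $2X$ added. The numbers $j$ add up to at most $q+1$, allowing for one unit turned into a listed one. As $(q+1)/(q-h)\le1+\varepsilon$, we obtain (12).

*Case 4: $q=0<q'$.* The groups holding no block of $z$ differ from $G^z$, and together they add at most $2X$. This follows from (10), using $H'\le\Delta W\le X$ when $G^z\ne G^*$.

If all blocks lie in $G^z$, that group adds $\psi(q')-H$. Otherwise at least two groups hold blocks. Each of them creates a reserve of at least $k-1\ge h$, and so adds at most $\psi(h)-H\le-H/2$. Either way (12) holds.

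It remains to bound the errors. In cases 1, 3 and 4 we have $\rho(z)W_z\le C_\varepsilon(\Psi_z+\Psi'_z)$, with $C_\varepsilon$ independent of $\gamma$. Indeed, one of the two values is at least $\eta W_z$, which suffices if $\rho(z)\le6\Delta$. If $\rho(z)>6\Delta$, one of the plans has no occupied cell closer to $z$ than $\rho(z)-\Delta$. That plan has no reserve at $z$, and its value there is at least $(\rho(z)-3\Delta)W_z\ge\rho(z)W_z/2$.

For small $\gamma$, the expected sum of $2X_z$ over these cells is therefore at most $\varepsilon(\Psi(\pi)+\Psi(\pi'))$. Choose a partition attaining this bound, and add (12) over all cells. $\square$

We can now state the algorithm.

**Table 1.** Approximation scheme.

| Step | Action |
|---|---|
| 0: Initialization | For each of the $R^d$ shifts, find the active cells and form a plan with one listed unit, in a cell containing demand. |
| 1: Improvement | For each shift, while a plan differing in at most $s^*$ cells has value below $(1-\varepsilon/p)$ times the current one, move to it. |
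| 2: Construction | Take the best plan found. Keep its listed units, realize each reserve by lemma 6(2), and place any unused units arbitrarily. |

**Theorem 3.** Fix $d$, the norm, a family $\mathcal K$ of type (a), (b) or (c), and $\varepsilon>0$. For any discrete demand and any $p$ and $l$, a deterministic polynomial-time algorithm finds $p$ areas feasible for $(\mathrm P_{\mathcal K})$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}$.

*Proof.* There are polynomially many active cells, each with $O_\varepsilon(p)$ possible states. So an iteration of step 1 takes polynomial time.

Let $W$ be the total weight. The initial value is at most $(L+\Delta)W$, and every value is at least $cp^{-1/d}W$ by (6) and lemma 6(1). We evaluate $\Psi$ with relative error $\varepsilon/(10p)$. Each move then lowers the true value by a fraction at least $\varepsilon/(2p)$, so the number of moves is polynomial.

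At termination no move gains more than $2\varepsilon\Psi(\pi)/p$. For the shift and the plan $\pi'$ of lemma 7, lemma 9 gives

$$
-12\varepsilon\Psi(\pi)\le(1+2\varepsilon)\Psi(\pi')-(1-\varepsilon)\Psi(\pi).
$$

Hence $\Psi(\pi)\le(1+C\varepsilon)\mathrm{OPT}$. Step 2 loses a further factor $1+\varepsilon$. Running the algorithm with $\varepsilon$ divided by a suitable constant completes the proof. $\square$

**Remark 1.** Theorem 3 covers both problems of section 2. Problem $(\mathrm P_=)$ is of type (a). In $(\mathrm P_\geqslant)$ the cost is linear in the law of each unit, so an interval longer than $4l$ can be replaced by the better of its halves. The lengths may thus be restricted to $[2l,4l]$, which is type (b) with $d=v=1$ and scale $2l$.

## 5. Conclusions

For $p$ independent patrolling units and discrete demand on a line, theorems 2 and 3 match each other. The problem has a polynomial-time approximation scheme, but it is strongly NP-hard and has no fully polynomial scheme unless P = NP. It is therefore harder than both the static $p$-median on a line and the one-unit problem of [5]. If the demand spans at most half the common patrol length, it is optimal for all units to share one interval.

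The scheme works in every fixed dimension and chooses shapes together with locations, provided that each area fills at least a fixed fraction of a cube of given size. Its exponent grows rapidly with $1/\varepsilon$, so it is not meant as a practical method. We have not treated areas of unbounded elongation, units with different size requirements, or congestion.
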